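# Service Rate Regions of MDS Codes under Arbitrary Generator Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The service rate region (SRR) of a coded storage system depends on the generator matrix as well as on the code. We study this dependence for linear $[n,k]_q$ MDS codes on servers of unit capacity.

We first show that systematic encoding is optimal whenever no object is requested at a rate above two. For generic Reed–Solomon codes over sufficiently large fields, it is optimal for all demands. Smaller fields reverse this conclusion: for fixed $k\ge4$, $n\to\infty$ and $q=o(n^{k-2})$, almost every generator matrix of every MDS code has a strictly larger SRR than a systematic one. When $k\to\infty$ and $n\ge k+2$, the SRR of almost every generator matrix is asymptotically the simplex with intercept $\frac nk(1+\log_q\frac nk)$.

We then optimize over all MDS codes and all generator matrices. As $n/k\to\infty$, the largest standard simplex that can be served has intercept $(1+o(1))\,n/(\lfloor k/2\rfloor+1)$, and we find it exactly for several infinite families of parameters. Finally, for even $k$ and all $n$ sufficiently large in terms of $k$, we list every inclusion-maximal SRR. There are $(k/2)^k-(k/2-1)^k$ of them, and Reed–Solomon codes attain each one.

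## I. Introduction

A coded storage system can answer a request for an object from several different groups of servers. Its *service rate region* consists of the request-rate vectors that can be split among these groups without overloading a server [2]. The region is a polytope [4], obtained by projecting the fractional matchings of a recovery hypergraph [3].

MDS codes tolerate the most failures for a given amount of storage. Changing the generator matrix preserves this protection but can change the SRR. A designer who requires an MDS code therefore still has an encoding to choose.

Ly and Soljanin [1], extending [2], analyzed a family of MDS generator matrices whose minimal recovery sets have size $1$ or $k$. They proved that within this family the region grows with the number of systematic columns. Di Giusto, Ravagnani and Soljanin [5] then used ovals to construct matrices of dimension three whose region is the simplex with intercept $n/2$. For $q\ge11$ this simplex contains the systematic region. They proposed extending their method to other MDS matrices. Upper bounds for general matrices, in terms of the dual distance, appear in [6], [7].

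These works leave open when systematic encoding is best, what a typical encoding achieves, and which regions are optimal. Put $m=\lfloor k/2\rfloor+1$. We prove the following.

1. **When systematic encoding is best (Theorem 1).** Any demand in $[0,2]^k$ that some MDS matrix serves is also served by a systematic one. For generic Reed–Solomon codes, the restriction to $[0,2]^k$ can be dropped.

2. **Typical regions (Theorem 2 and Corollary 1).** For every MDS code, we bound the SRR of a random generator matrix from both sides in terms of $n,k,q$ alone. The bounds agree asymptotically when $k\to\infty$ and $n\ge k+2$. For fixed $k\ge4$ and $q=o(n^{k-2})$, almost every matrix strictly outperforms systematic encoding.

3. **The largest simplex (Theorem 3).** Systematic encoding serves a single object at rate at most $2+(n-k-1)/k$. We construct MDS matrices that attain the upper bound $2+(n-k-1)/m$ for every object. They attain it exactly for infinite families of parameters, and asymptotically whenever $n/k\to\infty$.

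4. **All maximal regions (Theorem 4).** For even $k$ and $n\ge n_0(k)$, we determine every inclusion-maximal SRR, taken over all fields, all MDS codes and all generator matrices.

Several ingredients come from earlier work. The outer bound in Section III is the dual-distance argument of [6], [7]. The statement about generic codes uses the list-decoding theorem of Brakensiek, Gopi and Makam [8]. Partitions of evaluation points into cosets are familiar from list decoding [10] and locally recoverable codes [11]. Counting products of linear factors with Weil's bound follows Cheng and Wan [12]. Correcting a nearly uniform weighting by solving a linear system is an idea from fractional decompositions [13].

Section II states the model, and Section III gives the outer bound. Section IV proves the inclusion theorem, and Section V treats random generator matrices. Sections VI and VII construct the largest simplices and the maximal regions. Section VIII lists what remains open.

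## II. Problem Formulation

Throughout, $n>k\ge2$ and $m=\lfloor k/2\rfloor+1$. We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$, and $\boldsymbol e_i$ denotes a standard basis vector.

### A. Storage Model and Service Rate Region

A matrix $\boldsymbol G\in\mathbb F_q^{k\times n}$ is an *MDS matrix* if any $k$ of its columns are linearly independent. Server $j$ stores the combination of the $k$ objects specified by column $j$. A set $R\subseteq[n]$ is a *recovery set* for object $i$ if the span of its columns contains $\boldsymbol e_i$.

An *allocation* assigns a weight $w_{i,R}\ge0$ to each recovery set of each object. It *serves* $\boldsymbol\lambda$ if

$$
\sum_R w_{i,R}=\lambda_i\quad(i\in[k]),\qquad
\sum_i\sum_{R\ni j}w_{i,R}\le1\quad(j\in[n]).
$$

The second sum is the *load* of server $j$. The SRR $\mathcal S(\boldsymbol G)$ is the set of vectors that can be served. Adding the load constraints gives the capacity bound

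$$
\sum_{i,R}w_{i,R}|R|\le n. \tag{1}
$$

The *standard simplex* with intercept $t$ is $\Delta(t)=\{\boldsymbol\lambda\ge0:\sum_i\lambda_i\le t\}$. By convexity, $\Delta(t)\subseteq\mathcal S(\boldsymbol G)$ exactly when every $t\boldsymbol e_i$ can be served.

### B. Recovery Sets of MDS Matrices

We use three elementary facts.

- **(F1)** An allocation can be moved onto minimal recovery sets without increasing any load. Each such set has weight at most one.
- **(F2)** Any $k$ servers recover every object. In particular, $\Delta(n/k)\subseteq\mathcal S(\boldsymbol G)$.
- **(F3)** A set of at most $k$ servers contains at most one minimal recovery set for a given object, because its columns are independent. Thus two different minimal recovery sets of one object cover at least $k+1$ servers.

For a systematic MDS matrix, the minimal recovery sets of object $i$ are $\{i\}$ and the $k$-sets avoiding $i$. Its region depends only on $n$ and $k$, and we denote it by $\mathcal S_{\rm sys}$.

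## III. Bounding Polytopes

**Definition 1.** Let $s_i$ be the size of a smallest recovery set of object $i$. The *type* of an MDS matrix is the vector $\boldsymbol a$ with entries $a_i=\min\{s_i,\lfloor(k+1)/2\rfloor\}$. Put $b_i=k+1-a_i$ and

$$
\phi_a(x)=a\min\{x,1\}+(k+1-a)(x-1)^+,\qquad
\mathcal P_{\boldsymbol a}=\Big\{\boldsymbol\lambda\ge0:\sum_i\phi_{a_i}(\lambda_i)\le n\Big\}.
$$

Note that $b_i\ge m\ge a_i$.

**Proposition 1** (cf. [6], [7]). *An MDS matrix of type $\boldsymbol a$ satisfies $\mathcal S(\boldsymbol G)\subseteq\mathcal P_{\boldsymbol a}$.*

*Proof.* If $s_i=a_i$, then object $i$ has one minimal recovery set of size $a_i$, and by (F3) all its other minimal recovery sets have size at least $b_i$. If $s_i>a_i$, then all its recovery sets have size at least $m=b_i$. In both cases, (F1) gives $\sum_Rw_{i,R}|R|\ge\phi_{a_i}(\lambda_i)$. Now apply (1). ∎

The $i$-th axis intercept of $\mathcal P_{\boldsymbol a}$ is

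$$
2+\frac{n-k-1}{b_i}\ \le\ t^*(n,k):=2+\frac{n-k-1}{m}. \tag{2}
$$

Since $b_i(x-1)\le\phi_{a_i}(x)\le b_ix$, we also have

$$
\Delta\big(n/\max_i b_i\big)\subseteq\mathcal P_{\boldsymbol a}\subseteq\Delta\big(k+n/\min_i b_i\big). \tag{3}
$$

Systematic matrices have type $\boldsymbol1=(1,\dots,1)$, and $\mathcal S_{\rm sys}=\mathcal P_{\boldsymbol1}$ when $n\ge2k$ [1], [2].

## IV. An Inclusion Theorem for Arbitrary Generator Matrices

**Definition 2.** An $[n,k]$ MDS code $\mathcal C$ has a *list-optimal dual* if, for $2\le h\le k$, any $h$ distinct vectors in one coset of $\mathcal C^\perp$ have total Hamming weight greater than $(h-1)k$.

This is Roth's higher-order MDS condition [9] on $\mathcal C^\perp$, for list sizes below $k$.

We use the following theorem of [8]. Fix $n,k,h$, and choose $n$ distinct evaluation points at random from $\mathbb F_q$. With probability tending to one as $q\to\infty$, any $h$ distinct words of the resulting Reed–Solomon code of dimension $n-k$ have total distance greater than $(h-1)k$ from every vector. Up to scaling of coordinates, that code is the dual of the Reed–Solomon code of dimension $k$ on the same points.

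**Theorem 1.** *Let $\boldsymbol G$ generate an $[n,k]$ MDS code $\mathcal C$.*

*(a) We have $\mathcal S(\boldsymbol G)\cap[0,2]^k\subseteq\mathcal S_{\rm sys}$.*

*(b) If $\mathcal C$ has a list-optimal dual, then $\mathcal S(\boldsymbol G)\subseteq\mathcal S_{\rm sys}$. For fixed $n,k$ and $q\to\infty$, this applies to every generator matrix of all but a vanishing fraction of Reed–Solomon codes.*

When $n<2k$, the capacity bound need not describe $\mathcal S_{\rm sys}$. The next lemma shows that it is nevertheless the only inequality we need to check.

**Lemma 1.** *Every MDS matrix satisfies $\mathcal S(\boldsymbol G)\cap\mathcal P_{\boldsymbol1}\subseteq\mathcal S_{\rm sys}$.*

*Proof.* Let $\boldsymbol\lambda$ lie in the intersection. Put $r=n-k$ and $E=\sum_i(\lambda_i-1)^+$. We may assume $E>0$.

**Greedy allocation.** In the systematic system, send rate $\min\{\lambda_i,1\}$ to server $i$, as in [1], [2]. The residual capacities are $c_i=(1-\lambda_i)^+$ for $i\le k$ and $c_j=1$ for $j>k$. It suffices to prove

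$$
\sum_{j=1}^n\min\{c_j,E\}\ge kE. \tag{4}
$$

Indeed, we can then choose $0\le y_j\le\min\{c_j,E\}$ with $\sum_jy_j=kE$. The vector $\boldsymbol y/E$ lies in $[0,1]^n$ and has sum $k$, so it is a convex combination of indicators of $k$-sets. By (F2), these sets serve the remaining demand $E$.

If $E\ge1$, then (4) is the inequality defining $\mathcal P_{\boldsymbol1}$. Suppose $E<1$, and let $J=\{i:\lambda_i>1-E\}$. Then (4) is equivalent to

$$
\sum_{i\in J}(\lambda_i-1+E)\le(r+1)E. \tag{5}
$$

The left side is at most $(|J|+1)E$, so we may assume $|J|\ge r+1$.

**Pairing recovery sets.** Take an allocation of $\boldsymbol\lambda$ for $\boldsymbol G$ on minimal recovery sets. If one set carries more than half of $\lambda_i$, pair all the other weight of object $i$ with an equal amount of weight on that set. Otherwise, lay the weights consecutively along $[0,\lambda_i)$ and pair $x$ with $x+\lambda_i/2$.

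In both cases $\lambda_i=2\sigma_i+u_i$. Here $\sigma_i$ is the total weight of pairs of different sets, and the unpaired weight $u_i\ge0$ lies on a single recovery set $R_i$. If $u_i=0$, let $R_i$ be any recovery set of object $i$. Since $\lambda_i<2$, (F1) gives $\sigma_i\ge(\lambda_i-1)^+$. Hence $\sigma:=\sum_i\sigma_i\ge E$.

**Counting load.** Any $h$ of the sets $R_i$ together recover $h$ independent vectors, so their union has at least $h$ servers. Hall's theorem gives distinct representatives $\pi(i)\in R_i$.

By (F3), each pair misses at most $r-1$ servers. The capacity of the servers in $\pi(J)$ therefore gives

$$
\sum_{i\in J}u_i+(|J|-r+1)\sigma\le|J|.
$$

Consequently,

$$
\sum_{i\in J}\lambda_i\le|J|-(|J|-r-1)\sigma\le|J|-(|J|-r-1)E,
$$

which is (5). ∎

*Proof of Theorem 1.* On $[0,1]$ we have $\phi_a\ge\phi_1$, and on $[1,2]$ their difference is $(a-1)(2-x)\ge0$. Part (a) follows from Proposition 1 and Lemma 1.

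For (b), we claim that $\sum_R(k-|R|)\le k-1$, where $R$ runs over the minimal recovery sets of one object $i$. Each term is an integer in $[0,k-1]$. If the claim fails, then some $h$ terms, with $2\le h\le k$, sum to at least $k$. The corresponding solutions of $\boldsymbol G\boldsymbol v=\boldsymbol e_i$ are distinct, lie in one coset of $\mathcal C^\perp$, and have total weight at most $(h-1)k$. This contradicts Definition 2.

By the claim and (F1),

$$
\sum_Rw_{i,R}|R|\ge\max\{\lambda_i,\ k\lambda_i-(k-1)\}=\phi_1(\lambda_i).
$$

Thus $\mathcal S(\boldsymbol G)\subseteq\mathcal P_{\boldsymbol1}$, and Lemma 1 applies. ∎

## V. The SRR of a Typical Generator Matrix

Over smaller fields, short recovery sets occur by chance. The relevant quantity is

$$
D_b=\binom{n-1}{b-1}q^{\,b-k},
$$

the expected number of $b$-sets through a fixed server whose span contains a random vector.

**Theorem 2.** *Let $\boldsymbol G$ be a uniformly random generator matrix of any $[n,k]_q$ MDS code. For $2\le b\le k$ and $0<\varepsilon<1$,*

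$$
\Pr\Big[\Delta\big((1-\varepsilon)\tfrac nb\big)\not\subseteq\mathcal S(\boldsymbol G)\Big]\le\frac{2k^2e^{\sqrt{kn/q}}}{\varepsilon\sqrt{D_b}}, \tag{6}
$$

$$
\Pr\Big[\mathcal S(\boldsymbol G)\not\subseteq\Delta\big((1+\varepsilon)\tfrac nb\big)\Big]\le\frac{2kD_{b-1}}{\varepsilon}. \tag{7}
$$

*Proof.* Write $\boldsymbol G=\boldsymbol U^{-1}\boldsymbol G_0$, where $\boldsymbol G_0$ is fixed and $\boldsymbol U$ is a uniformly random invertible matrix. Let $V_R$ be the span of the columns of $\boldsymbol G_0$ indexed by $R$. Then $R$ recovers object $i$ exactly when $\boldsymbol U\boldsymbol e_i\in V_R$, and $\boldsymbol U\boldsymbol e_i$ is a uniformly random nonzero vector.

**Variance of a load.** First let $\boldsymbol u$ be uniform in $\mathbb F_q^k$. Give weight $1/D_b$ to each $b$-set $R$ with $\boldsymbol u\in V_R$. The resulting load $L_v$ of server $v$ has mean one.

Consider two $b$-sets $R,R'$ through $v$ with $|R\setminus R'|=j$. If $b+j\ge k$, then $V_R+V_{R'}=\mathbb F_q^k$, so the two membership events are independent. Otherwise $V_R\cap V_{R'}=V_{R\cap R'}$, and both events occur with probability $q^{b-j-k}$. Hence

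$$
\operatorname{Var}L_v\le\frac1{D_b}\sum_j\binom{b-1}j\binom{n-b}jq^{-j}
\le\frac1{D_b}\sum_j\frac{(kn/q)^j}{(j!)^2}
\le\frac{e^{2\sqrt{kn/q}}}{D_b}.
$$

**Inner simplex.** The total weight is $\sum_vL_v/b$. Visit the servers in turn, and at each one remove just enough weight to eliminate its overload. This removes at most $\sum_v(L_v-1)^+$ in total, and leaves a feasible allocation of weight at least

$$
\frac nb-\sum_v|L_v-1|.
$$

The expectation of the last sum is at most $ne^{\sqrt{kn/q}}/\sqrt{D_b}$. Conditioning on $\boldsymbol u\ne0$ at most doubles it. Markov's inequality and a union bound over the objects give (6).

**Outer simplex.** Let $N_i$ count the recovery sets of size $b-1$ for object $i$. Then

$$
\mathbb E N_i\le\binom n{b-1}q^{b-1-k}=\frac{nD_{b-1}}{b-1}.
$$

By (F3), object $i$ has at most $N_i$ minimal recovery sets of size below $b$. Thus (F1) and (1) give $\sum_i\lambda_i\le n/b+\sum_iN_i$ throughout $\mathcal S(\boldsymbol G)$. Markov's inequality gives (7). ∎

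For a sequence of codes, we say that the *typical region is asymptotic to* $\Delta(t)$ if, for every fixed $\varepsilon>0$,

$$
\Delta((1-\varepsilon)t)\subseteq\mathcal S(\boldsymbol G)\subseteq\Delta((1+\varepsilon)t)
$$

with probability tending to one.

**Corollary 1.** *Consider any sequence of $[n,k]_q$ MDS codes with $n\ge k+2$ and $n\to\infty$.*

*(a) If $k\to\infty$, the typical region is asymptotic to $\Delta\big(\frac nk(1+\log_q\frac nk)\big)$.*

*(b) If $k$ is fixed, $q=n^{\beta+o(1)}$, and $\frac{k-1}{\beta+1}$ is not an integer, the typical region is asymptotic to $\Delta(n/b)$, where $b=k-\lfloor\frac{k-1}{\beta+1}\rfloor$.*

*(c) If $k\ge4$ is fixed and $q=o(n^{k-2})$, then $\mathcal S(\boldsymbol G)\supsetneq\mathcal S_{\rm sys}$ with probability tending to one.*

*Proof.* These codes satisfy $q\ge\max\{k+1,n-k+1\}>n/2$ [16, Ch. 11]. The exponential factor in (6) is therefore at most $e^{\sqrt{2k}}$.

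For (a), put $b_0=k/(1+\log_q(n/k))$, which lies in $[k/2,k]$. The estimate $(n/b)^b\le\binom nb\le(en/b)^b$ gives

$$
\log_qD_b=k(b/b_0-1)+o(k)
$$

uniformly for $k/4\le b\le k$. For small fixed $\varepsilon$, apply (7) with $b=\lfloor(1-\varepsilon)b_0\rfloor$ and (6) with $b=\lceil(1+\varepsilon)b_0\rceil$. If the latter value exceeds $k$, use (F2) instead. The failure probabilities tend to zero, and $\varepsilon$ is arbitrary.

For (b), we have $D_{k-j}=n^{k-1-j(\beta+1)+o(1)}$. Hence $D_b\to\infty$ and $D_{b-1}\to0$.

For (c), we have $D_{k-1}\to\infty$. Apply (6) with $b=k-1$ and $\varepsilon=1/(2k)$. For large $n$, the resulting simplex strictly contains $\Delta(k+n/k)$, which contains $\mathcal S_{\rm sys}$ by Proposition 1 and (3). ∎

## VI. The Largest Achievable Simplex

Let $t_{\max}(n,k)$ be the largest $t$ such that $\Delta(t)\subseteq\mathcal S(\boldsymbol G)$ for some $k\times n$ MDS matrix over some finite field. By (2), $t_{\max}\le t^*$.

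**Theorem 3.** *Write $t=t^*(n,k)$. Then $t_{\max}(n,k)=t$ in each of the following cases:*

*(a) $t$ is an integer and $mt-1$ is prime;*

*(b) $t$ is an even integer and a Hadamard matrix of order $2m$ exists;*

*(c) $k$ is even and $n\ge n_0(k)$, with $n_0$ as in Theorem 4.*

*In cases (a) and (b), the matrix can be chosen so that every object has $t$ disjoint recovery sets. In general, $t_{\max}/t^*\to1$ as $n/k\to\infty$, uniformly in $k$.*

Case (c) follows from Theorem 4 and (2). For the other statements we use two monotonicity properties:

$$
t_{\max}(n+1,k)\ge t_{\max}(n,k),\qquad
t_{\max}(n,k)\ge t_{\max}(n+1,k+1). \tag{8}
$$

For the first, pass to a large extension field and append a column outside all hyperplanes spanned by the existing columns.

For the second, take the quotient by one column and delete that server. The remaining columns form an MDS matrix. The images of the objects span the quotient, so some $k$ of them form a basis. Their recovery sets remain valid after the deleted server is removed from them.

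If $t^*=t$, then $(n,k)$ is either $(mt,2m-1)$ or $(mt-1,2m-2)$. By (8), it suffices to prove (a) and (b) for $n=mt$ and $k=2m-1$.

### A. Reed–Solomon Codes over Prime Fields

*Proof of Theorem 3(a).* Let $p=mt-1$. Since $t\ge2$, we have $k\le p$. Let $V$ be the space of homogeneous polynomials in $\mathbb F_p[X,Y]$ of degree $k-1=2m-2$. Evaluation at representatives of the $p+1$ projective points gives the doubly extended Reed–Solomon code, which is MDS. Choosing its generator matrix amounts to choosing a basis of the dual space $V^*$ as the objects.

**One object.** Choose $\omega\in\mathbb F_{p^2}\setminus\mathbb F_p$, and put $z=X+\omega Y$, $\bar z=X+\omega^pY$ and $\theta=z/\bar z$. Every $f\in V$ has a unique expansion

$$
\frac{f}{(z\bar z)^{m-1}}=\sum_{j=-(m-1)}^{m-1}c_j\theta^j,\qquad c_j\in\mathbb F_{p^2}. \tag{9}
$$

Conjugating coefficients fixes $f$ and interchanges $z$ and $\bar z$, so $c_0\in\mathbb F_p$. Thus $\ell(f)=c_0$ defines an element of $V^*$. It is nonzero because $\ell((z\bar z)^{m-1})=1$.

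The map $\theta$ identifies the projective line over $\mathbb F_p$ with the group of $(p+1)$-th roots of unity. Summing (9) over any coset of the subgroup of order $m$ gives $m\ell(f)$. At these points $z\bar z\in\mathbb F_p^*$, and $m\ne0$ in $\mathbb F_p$. The $t$ cosets are therefore disjoint recovery sets for $\ell$.

**A basis of objects.** Each $g\in\mathrm{GL}_2(\mathbb F_p)$ permutes the projective points. Hence $\ell_g(f)=\ell(f\circ g)$ also has $t$ disjoint recovery sets. It remains to show that these functionals span $V^*$.

If they do not, their common kernel $V_0$ is a nonzero $\mathrm{GL}_2(\mathbb F_p)$-invariant subspace. Because $k-1<p$, the operator

$$
f(X,Y)\longmapsto f(X+Y,Y)-f(X,Y)
$$

lowers every positive $X$-degree by exactly one. Repeated application gives $Y^{k-1}\in V_0$. Interchanging the variables gives $X^{k-1}\in V_0$, and further applications give a polynomial of every $X$-degree. Thus $V_0=V$, contradicting $\ell\ne0$. ∎

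For $m=2$, this recovers the region found in [5] over prime fields.

**Example 1.** The $[24,7]_{23}$ Reed–Solomon code has a generator matrix that serves any one object at rate $6$. A systematic matrix reaches $30/7\approx4.29$, and would need $36$ servers to reach $6$.

### B. Scaled Hadamard Matrices

We use the matroid partition theorem [14]. Given matroids with rank functions $\rho_1,\dots,\rho_u$ on one ground set, that set can be partitioned into sets $I_l$, with $I_l$ independent in matroid $l$, if and only if $\sum_l\rho_l(J)\ge|J|$ for every subset $J$.

*Proof of Theorem 3(b).* Normalize a Hadamard matrix of order $k+1=2m$ so that its first row consists of ones, and delete that row. Call the resulting $k\times(k+1)$ matrix $\boldsymbol H$. Put $u=t/2$ and

$$
\boldsymbol G=[\,\boldsymbol Y_1\boldsymbol H\mid\cdots\mid\boldsymbol Y_u\boldsymbol H\,],
$$

where the $\boldsymbol Y_l$ are diagonal matrices of independent indeterminates over $\mathbb Q$.

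**Recovery sets.** By orthogonality, the columns of $\boldsymbol H$ with $+1$ in row $i$ sum to $m\boldsymbol e_i$, and the other columns sum to $-m\boldsymbol e_i$. Each block thus supplies two disjoint recovery sets for every object.

**The MDS property.** Select a set $U_l$ of columns from block $l$, with $\sum_l|U_l|=k$. In the Laplace expansion of their determinant, different partitions of the rows give different monomials. The determinant is therefore nonzero if the rows can be partitioned into sets $I_l$ such that $\boldsymbol H[I_l,U_l]$ has independent rows. In that case $|I_l|=|U_l|$ automatically.

A submatrix $\boldsymbol H[J,U]$ has squared Frobenius norm $|J||U|$ and squared operator norm at most $k+1$. Its rank is thus at least $|J||U|/(k+1)$, a standard estimate in matrix rigidity [18]. For every $J\subseteq[k]$,

$$
\sum_l\operatorname{rank}\boldsymbol H[J,U_l]\ge\frac{k|J|}{k+1}>|J|-1.
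$$

The left side is an integer, so the matroid partition theorem supplies the required partition.

All maximal minors are therefore nonzero integer polynomials. Substitute nonzero integers at which none of them vanishes, and reduce modulo a sufficiently large prime. ∎

### C. All Remaining Parameters

*Proof of the last statement of Theorem 3.* Fix $\varepsilon>0$. By the prime number theorem for arithmetic progressions, there is a $k_0$ such that for $k\ge k_0$ some prime $k'\equiv3\pmod4$ lies in $[k,(1+\varepsilon)k]$. Paley's construction gives a Hadamard matrix of order $k'+1$. Part (b) and (8) yield

$$
t_{\max}(n,k)\ge2\left\lfloor\frac n{k'+1}\right\rfloor\ge\frac{t^*(n,k)}{1+\varepsilon}-2,
$$

where we used $t^*\le2n/(k+1)$.

For each of the finitely many $k<k_0$, choose a prime $p\equiv-1\pmod m$ with $p<n$ and $p=(1-o(1))n$. Part (a) and (8) give $t_{\max}\ge(p+1)/m=(1-o(1))t^*$. ∎

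**Remark 1.** A matrix with $t$ disjoint recovery sets for each object is a $t$-PIR code [17]. In cases (a) and (b), the shortest linear MDS $t$-PIR code of dimension $k$ therefore has length exactly $k+1+(t-2)m$.

## VII. Characterizing the Maximal SRR Polytopes

We now show that entire polytopes $\mathcal P_{\boldsymbol a}$ can be attained.

**Theorem 4.** *For every $k\ge2$ there is an $n_0(k)$ such that the following hold for all $n\ge n_0(k)$.*

*(a) For every $\boldsymbol a\in\{1,\dots,\lfloor k/2\rfloor\}^k$, some $[n,k]$ Reed–Solomon code over a prime field of size $(1+o(1))n$ has a generator matrix with $\mathcal S(\boldsymbol G)=\mathcal P_{\boldsymbol a}$.*

*(b) If $k$ is even, the inclusion-maximal SRRs of $k\times n$ MDS matrices, over all finite fields, are exactly the polytopes $\mathcal P_{\boldsymbol a}$ with $\max_i a_i=k/2$. These $(k/2)^k-(k/2-1)^k$ polytopes are distinct.*

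In this section $k$ is fixed, and implied constants may depend on it.

### A. Fractional Matchings with Prescribed Loads

The *codegree* of two distinct vertices is the number of edges containing both. The *codegree matrix* has these entries off the diagonal and zeros on it.

**Lemma 2.** *Fix $b\ge2$ and a constant $C$. Consider a sequence of $b$-uniform hypergraphs on $N\to\infty$ vertices, together with numbers $D>0$, such that:*

1. *all degrees are $(1+o(1))D$, uniformly;*
2. *all codegrees are $O(D/N)$;*
3. *the least eigenvalue of the codegree matrix is at least $-o(D)$.*

*For large $N$, every $\boldsymbol c\in[0,1]^N$ with at most $C$ entries different from one is the load vector of a nonnegative edge weighting.*

*Proof.* Let $Z=\{v:c_v\ne1\}$. Each $z\in Z$ lies in at least $D/2$ edges that contain no other vertex of $Z$. Spread weight $c_z$ evenly over these edges. This gives the correct loads on $Z$ and loads $O(1/N)$ elsewhere.

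Delete $Z$ and all edges meeting it. Degrees fall by $O(D/N)$. The new codegree matrix is a principal submatrix of the old one, minus a nonnegative symmetric matrix with row sums $O(D/N)$. All three hypotheses persist, and the remaining target loads are $c'_v=1-O(1/N)$.

Let $\boldsymbol M$ be the new vertex–edge incidence matrix, and put

$$
\boldsymbol Q=\boldsymbol M\boldsymbol M^\top/D,\qquad
\boldsymbol\delta=\boldsymbol c'-\boldsymbol M\boldsymbol1/D.
$$

The least eigenvalue of $\boldsymbol Q$ is at least $1-o(1)$, and $\|\boldsymbol\delta\|_\infty=o(1)$. The solution of $\boldsymbol Q\boldsymbol y=\boldsymbol\delta$ therefore satisfies $\|\boldsymbol y\|_2=o(\sqrt N)$, and so $\|\boldsymbol y\|_1=o(N)$. Row $v$ of this system gives

$$
Q_{vv}|y_v|\le|\delta_v|+O(1/N)\|\boldsymbol y\|_1=o(1).
$$

Hence the weights $w_R=(1+\sum_{v\in R}y_v)/D$ are nonnegative. Their load vector is $\boldsymbol M\boldsymbol1/D+\boldsymbol Q\boldsymbol y=\boldsymbol c'$. ∎

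### B. Attaining the Polytope of a Given Type

*Proof of Theorem 4(a).* Let $q$ be the least prime with $q\ge n+n^{2/3}$. Then $q=(1+o(1))n$. Data are polynomials $f$ of degree below $k$, and a server at $x\in\mathbb F_q$ stores $f(x)$. We choose the objects first and the $n$ evaluation points afterwards.

**Random objects.** Fix disjoint sets $A_1,\dots,A_k\subset\mathbb F_q$ with $|A_i|=a_i$. For each $\alpha$ in their union, choose $\xi_\alpha\in\mathbb F_q^*$ independently and uniformly. Define

$$
\ell_i(f)=\sum_{\alpha\in A_i}\frac{f(\alpha)}{\xi_\alpha\prod_{\alpha'\in A_i\setminus\{\alpha\}}(\alpha-\alpha')}.
$$

The determinant of these functionals is a polynomial of degree $k$ in the variables $\xi_\alpha^{-1}$. Its coefficients are nonzero multiples of Vandermonde determinants. By the Schwartz–Zippel lemma, the $\ell_i$ form a basis with probability $1-O(1/q)$.

**Recovery sets as solutions of a group equation.** Fix $i$, and drop the index from $A_i,a_i,b_i$. Let $\mathbb T$ be the quotient of $(\mathbb F_q^*)^A$ by the constant vectors, written additively. Let $\xi\in\mathbb T$ be the class of $(\xi_\alpha)_{\alpha\in A}$; it is uniformly distributed. For $x\notin A$, let $\gamma(x)$ be the class of $(\alpha-x)_{\alpha\in A}$.

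If $R$ is a $b$-set disjoint from $A$, then $|A\cup R|=k+1$. Lagrange interpolation gives

$$
\sum_{z\in A\cup R}\frac{f(z)}{\prod_{z'\in(A\cup R)\setminus\{z\}}(z-z')}=0.
$$

The terms with $z\in A$ sum to a fixed nonzero multiple of $\ell_i(f)$ whenever

$$
\sum_{x\in R}\gamma(x)=\xi. \tag{10}
$$

Every $b$-set satisfying (10) is therefore a recovery set for object $i$.

**Character estimates.** Put $N=q-a$. Below, points are sampled independently and uniformly from $\mathbb F_q\setminus A$. Norms and Fourier coefficients on $\mathbb T$ use the uniform probability measure.

Weil's bound [15, Thm. 5.41] implies that

$$
\Big|\sum_{x\notin A}\prod_{\alpha\in A}\chi_\alpha(\alpha-x)\Big|\le a\sqrt q
$$

for any multiplicative characters $\chi_\alpha$ that are not all trivial. Thus $\mu(\chi):=\mathbb E_x\overline{\chi(\gamma(x))}$ satisfies $|\mu(\chi)|\le\eta=O(q^{-1/2})$ for every nontrivial character $\chi$ of $\mathbb T$. For a real function $h$ on $\mathbb T$, set $Ph(z)=\mathbb E_xh(z-\gamma(x))$. Parseval's identity gives

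$$
\|Ph\|_2^2\le(\mathbb Eh)^2+\eta^2\|h\|_2^2. \tag{11}
$$

Define

$$
K_j(z)=|\mathbb T|\Pr[\gamma(x_1)+\dots+\gamma(x_j)=z],\qquad F=K_{b-2}-1.
$$

Two monic polynomials of degree $a-1$ that are proportional on $A$ are equal. A sum of $a-1$ values of $\gamma$ therefore determines the points up to order, so $K_{a-1}=O(1)$. The assumption $a\le k/2$ gives $b-2\ge a-1$. Since $K_{j+1}=PK_j$, the function $F$ is bounded.

Also $\mathbb EF=0$ and $|\widehat F(\chi)|\le\eta$ for all $\chi$. Indeed, $F=0$ if $a=1$. If $a\ge2$, then $b\ge3$ and $\widehat F(\chi)=\mu(\chi)^{b-2}$ for nontrivial $\chi$.

**Degrees.** Put $d(x)=K_{b-1}(\xi-\gamma(x))$. This is the normalized number of ordered solutions of (10) that begin with $x$, with repetitions allowed. By (11),

$$
\mathbb E_\xi(d(x)-1)^2=\|PF\|_2^2=O(1/q).
$$

Let $d_{\rm rep}(x)$ be the contribution to $d(x)$ from tuples with a repeated entry. Its expectation over $\xi$ is the probability of a repetition, which is $O(1/q)$.

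Call $x\notin A$ *bad for $i$* if $|d(x)-1|>q^{-1/4}$ or $d_{\rm rep}(x)>q^{-1/4}$. Each point is bad with probability $O(q^{-1/2})$.

**Codegrees.** Let $\boldsymbol W$ be the symmetric $N\times N$ matrix with entries $F(\xi-\gamma(x)-\gamma(y))/N$. Put $h_{x,x'}(z)=F(z-\gamma(x))F(z-\gamma(x'))$. Then

$$
\mathbb E_\xi\operatorname{tr}\boldsymbol W^4
=\mathbb E_{x,x'}\|Ph_{x,x'}\|_2^2
\le\mathbb E_{x,x'}(\mathbb E_zh_{x,x'}(z))^2+O(\eta^2).
$$

By Fourier expansion, the first term on the right equals

$$
\sum_{\chi,\psi}|\widehat F(\chi)|^2|\widehat F(\psi)|^2|\mu(\chi\bar\psi)|^2
\le\eta^2\|F\|_2^2+\eta^2\|F\|_2^4.
$$

The two terms in this bound cover $\chi=\psi$ and $\chi\ne\psi$, respectively. Hence $\mathbb E_\xi\operatorname{tr}\boldsymbol W^4=O(1/q)$, and $\boldsymbol W$ has operator norm at most $q^{-1/8}$ with probability $1-o(1)$.

**Choosing the servers.** With probability $1-o(1)$, all of the following hold:

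- the objects form a basis;
- the operator norm bound holds for every $i$;
- no point of $\bigcup_jA_j$ is bad for any object;
- at most $n^{2/3}$ points are bad for some object.

Fix such a choice. Take as the evaluation set any $n$-set $\Omega\supseteq\bigcup_jA_j$ that contains no bad point.

Let $\Gamma_i$ be the hypergraph on $\Omega\setminus A_i$ whose edges are the $b$-sets satisfying (10). We check the hypotheses of Lemma 2 with

$$
D=\frac{N^{b-1}}{|\mathbb T|\,(b-1)!}.
$$

Since $K_{b-2}$ is bounded, tuples using a point outside $\Omega$ contribute $O((q-n)/q)=o(1)$ to $d(x)$. Tuples with repetitions also contribute $o(1)$. Thus all degrees are $(1+o(1))D$.

The codegree matrix $\boldsymbol B$ of $\Gamma_i$ satisfies

$$
\frac{B_{xy}}D=(b-1)\Big(\frac1N+W_{xy}\Big)-L_{xy},
$$

where $L_{xy}\ge0$ accounts for the discarded tuples. This shows that codegrees are $O(D/N)$. The matrix $\boldsymbol L$ is symmetric, and its row sum at $x$ is at most $(b-1)(d(x)-\deg(x)/D)=o(1)$. Its operator norm is therefore $o(1)$. The all-ones matrix is positive semidefinite, so the least eigenvalue of $\boldsymbol B$ is at least $-o(D)$. Lemma 2 applies to every $\Gamma_i$.

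**Serving the polytope.** Let $\boldsymbol\lambda\in\mathcal P_{\boldsymbol a}$. Send rate $\min\{\lambda_i,1\}$ to $A_i$ for each $i$. The residual capacity vector $\boldsymbol c$ differs from one in at most $k^2$ places, and its sum $c_{\rm tot}$ satisfies

$$
c_{\rm tot}\ge\sum_i b_i(\lambda_i-1)^+. \tag{12}
$$

If $\lambda_i>1$, then $\boldsymbol c$ vanishes on $A_i$. Lemma 2 gives a weighting of $\Gamma_i$ with loads $\boldsymbol c$, and hence with total weight $c_{\rm tot}/b_i$. Multiply this weighting by $b_i(\lambda_i-1)/c_{\rm tot}$. It then serves the remaining demand for object $i$.

By (12), the multipliers sum to at most one, so no server is overloaded. Thus $\mathcal P_{\boldsymbol a}\subseteq\mathcal S(\boldsymbol G)$.

Finally, $A_i$ is a minimal recovery set, because its columns are independent and all coefficients of $\ell_i$ are nonzero. By (F3), $\boldsymbol G$ has type $\boldsymbol a$. Proposition 1 gives the reverse inclusion. ∎

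### C. The Maximal Regions

*Proof of Theorem 4(b).* For even $k$, part (a) covers every type. By Proposition 1, it remains to find the maximal members of the family $\{\mathcal P_{\boldsymbol a}\}$.

If every $a_i<k/2$, then every $b_i\ge m+1$. For large $n$, (3) gives

$$
\mathcal P_{\boldsymbol a}\subseteq\Delta\Big(k+\frac n{m+1}\Big)\subsetneq\Delta\Big(\frac nm\Big)\subseteq\mathcal P_{(k/2,\dots,k/2)}.
$$

So $\mathcal P_{\boldsymbol a}$ is not maximal.

Now suppose that $a_j=k/2$ and $\mathcal P_{\boldsymbol a}\subseteq\mathcal P_{\boldsymbol a'}$. Comparing the intercepts (2) gives $a_i\le a'_i$ for all $i$. In particular, $a'_j=a_j$.

For $i\ne j$, take the demand with $\lambda_i=1$, $\phi_{a_j}(\lambda_j)=n-a_i$, and all other coordinates zero. It lies in $\mathcal P_{\boldsymbol a}$, and its membership in $\mathcal P_{\boldsymbol a'}$ forces $a'_i\le a_i$. Hence $\boldsymbol a'=\boldsymbol a$. This proves both maximality and distinctness. ∎

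**Example 2.** For $k=4$ and large $n$, there are sixteen polytopes $\mathcal P_{\boldsymbol a}$, indexed by $\{1,2\}^4$, and all are attained. Fifteen are maximal. The exception is the systematic region.

## VIII. Conclusions and Future Work

Systematic encoding is optimal among MDS matrices at request rates up to two, and at all rates for generic Reed–Solomon codes. For long codes of fixed dimension $k\ge4$ over fields of size $o(n^{k-2})$, almost every encoding is strictly better. As $n/k\to\infty$, the best encoding improves the single-object rate by a factor asymptotic to $k/(\lfloor k/2\rfloor+1)$. For even $k$ and large $n$, the maximal regions are completely determined.

Three questions remain open. The first is to classify the maximal regions for odd $k$. There, one object's recovery sets of size $(k+1)/2$ must be disjoint, so Lemma 2 does not apply. The second is to find the smallest admissible $n_0(k)$, which our proof does not estimate. The third is whether $t_{\max}=t^*$ whenever $t^*$ is an integer.
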